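# Asymptotically Tight Bounds for ε-Nets for the Translates of a Polygon

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $g_k(\varepsilon)$ be the least number such that, for every simple polygon $P$ with at most $k$ vertices, every finite planar set contains an ε-net of at most that size with respect to the translates of $P$. Komlós, Pach, and Woeginger showed that each fixed polygon admits nets of size $c(P)/\varepsilon$. We prove that if $k\to\infty$ and $\varepsilon\to0$, at arbitrary relative rates, then

$$g_k(\varepsilon)=(1+o(1))\,\frac1\varepsilon\,\min\Bigl\{k\log k,\ \log\frac{k^2}{\varepsilon}\Bigr\}.$$

The best constant $c(P)$ valid for all $k$-gons is $k\log k+O(k\log\log k)$. This much is needed already for polygons with three convex vertices whose translates have VC-dimension bounded by an absolute constant.

## 1. Introduction

The theorem of Haussler and Welzl [7] provides ε-nets of size $O((1/\varepsilon)\log(1/\varepsilon))$ in every range space of bounded VC-dimension. For the translates of a polygon, the logarithm can be replaced by a constant depending on the polygon. In this paper we determine how large that constant can be, and how small ε has to be before the replacement gains anything in the worst case.

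Let $X$ be a finite set in the plane and let $0<\varepsilon<1$. A subset $N\subset X$ is an *ε-net* with respect to a family of regions if it meets every region that contains more than $\varepsilon|X|$ points of $X$. A *polygon* is a closed bounded region whose boundary is a simple closed polygonal curve. Logarithms are natural. Our starting point is Theorem 6.2 of Komlós, Pach, and Woeginger [9].

**Proposition.** *To every polygon $P$ there corresponds a number $c(P)$ such that, for all ε, all finite planar sets have ε-nets of size at most $c(P)/\varepsilon$ with respect to the translates of $P$.*

With $g_k(\varepsilon)$ as in the abstract, $c_k=\sup_\varepsilon \varepsilon g_k(\varepsilon)$ is the best constant that serves all polygons with at most $k$ vertices. The proof in [9] triangulates $P$ and takes an $(\varepsilon/k)$-net for each triangle. Since all triangles are affinely equivalent, this gives $c_k=O(k^2)$. We show that

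$$c_k=k\log k+O(k\log\log k),\tag{1}$$

and that, as $\min(k,1/\varepsilon)\to\infty$,

$$g_k(\varepsilon)=(1+o(1))\,\varepsilon^{-1}\min\{k\log k,\ \log(k^2/\varepsilon)\}.\tag{2}$$

Thus, in the worst case, the logarithmic factor persists until ε is about $k^{-k}$. The lower bound in (1) comes from the following polygon.

**Example.** For $L>1$ let $P_m=T_1\cup\dots\cup T_m$, where

$$T_i=\Bigl\{(x,y):\ x,y\ge0,\ \ \frac{x}{L^{m-i}}+\frac{y}{L^{i-1}}\le\frac52\Bigr\}.$$

This is the part of the positive quadrant under the maximum of $m$ decreasing linear functions. It has at most $m+2$ vertices and is a *pseudo-triangle*: only three of its vertices are convex. It is also the difference of two convex sets. The translates of a convex set have VC-dimension at most three [9, Lemma 6.1]. By the Vapnik–Chervonenkis–Sauer bound, the translates of $P_m$ therefore cut $O(n^6)$ subsets out of any $n$ points, and their VC-dimension is bounded independently of $m$.

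For convex polygons, $c(P)$ can be taken to be an absolute constant, by the results on pseudodisks [12], [15]. Laue [10] extended the Proposition to polytopes in three-space, again with a constant depending on the polytope. Our upper bounds use the sampling methods of Clarkson and Shor [5], Chazelle and Friedman [3], and Clarkson and Varadarajan [6]. Their orders of magnitude are within reach of known general results (see also [2]), and the only issue is the leading coefficient.

The main contribution is the lower bound. Superlinear lower bounds for lines in the plane were found by Alon [1], and the optimal order was recently reached by Hoshen and Samotij [8]. The work closest to ours is that of Pach and Tardos [14]. For axis-parallel rectangles they proved the bound $\Omega((1/\varepsilon)\log(1/\varepsilon))$ in the dual range space and $\Omega((1/\varepsilon)\log\log(1/\varepsilon))$ in the primal one. Their dual construction can be adapted to give $c_k=\Omega(k)$, and we know of no stronger earlier bound.

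We borrow two ideas from [14]. One is to address shapes of equal area and geometrically growing aspect ratios by strings of digits. The other, which goes back to Chen *et al.* [4], is to expose a random point set digit by digit and take a union bound over all candidate nets. Those arguments look for one range missed by the net. We need about $k$ missed triangles belonging to the *same* translate, and we cannot afford to lose a constant factor. For this we link the triangles by perfect matchings, and we let the number of points in each adapt to the local density of the net.

Section 2 treats pseudo-triangles. In Section 3 we attach two combs, which supply the term $\log k^2$ in (2). Section 4 contains the upper bounds and completes the proofs of (1) and (2). In Section 5 we obtain a single unbounded region whose translates need the logarithmic factor for all small ε. Throughout, nets are subsets of $X$; our lower bounds do not cover weak nets.

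## 2. A Lower Bound for Pseudo-Triangles

In Sections 2 and 3 the integer $m$ exceeds a suitable absolute constant, and

$$\ell=\lceil\log m\rceil,\qquad \lambda=\log m-11\log\ell,\qquad q=4m\ell^5+1 .$$

The polygon $P_m$ is the one in the Example, with $L=10q$.

**Theorem 2.1.** *For every sufficiently large $m$ and every $0<\varepsilon\le q^{-m-1}$ there is a finite planar set all of whose ε-nets with respect to the translates of $P_m$ have at least $(1-9/\ell)\,m\lambda/\varepsilon$ elements.*

We first build a combinatorial structure, in which tokens move through a grid, and then draw it in the plane. Put

$$\gamma=\ell^{-2},\qquad S=\ell^3,\qquad Q=q^m,$$

and for $0\le\rho\le1$ and $\mu>0$ define

$$\varphi(\rho)=\frac1{\rho+\gamma}-1,\qquad s(\mu,\rho)=\max\{0,\lfloor\mu\varphi(\rho)\rfloor\}.$$

The function $\varphi$ is convex and decreasing, and

$$\mu\varphi(\rho)-1\le s(\mu,\rho)\le\mu/\gamma,\qquad \varphi(1/\ell)>\ell-2.\tag{3}$$

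**Lemma 2.2.** *Let $A$ consist of $\rho z$ elements of a $z$-element set, and list the whole set in uniformly random order. Fix $s(\mu,\rho)$ consecutive positions among the first $\gamma z$. Conditionally on the contents of all earlier positions, they avoid $A$ with probability at least $e^{-\mu}$.*

*Proof.* We may assume $s(\mu,\rho)\geq1$, so that $x=\rho+\gamma<1$. Given its predecessors, each of these positions avoids $A$ with probability at least $1-x\ge e^{-x/(1-x)}=e^{-1/\varphi(\rho)}$. There are at most $\mu\varphi(\rho)$ of them. □

The next lemma supplies the numbers of tokens that move together. We identify $\mathbb Z_q$ with $\{0,\dots,q-1\}$. For a function $\chi:\mathbb Z_q\to\{0,\dots,S\}$ and $1\le s\le S$, let

$$D_s=\{u:\ \chi(u)=s,\ \ \chi(u-3)=\chi(u-2)=\chi(u-1)=\chi(u+1)=0\}.$$

**Lemma 2.3.** *The function $\chi$ can be chosen with the following properties.*

(i) *The sum $R=\sum_u\chi(u)$ lies between $q/3$ and $q$.*

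(ii) *At most $\gamma q/5$ values of $\chi$ are nonzero.*

(iii) *If $A\subset\mathbb Z_q$ and $|A|\ge\gamma q$, then all but at most $\gamma q$ elements $b\in\mathbb Z_q$ satisfy*

$$|\{a\in A:\ a+2b\in D_s\}|\ge q\ell^{-8}/4\quad\text{for every }1\le s\le S.\tag{4}$$

*Proof.* Choose the values independently, giving each of $1,\dots,S$ probability $\ell^{-6}$. The expectation of $R$ is $(1/2+o(1))q$, that of the number of nonzero values is $q\ell^{-3}$, and that of $|D_s|$ is $(1-o(1))q\ell^{-6}$. By translation invariance, each Fourier coefficient $\widehat D_s(j)=\sum_{u\in D_s}e^{2\pi \mathrm{i} ju/q}$ with $j\ne0$ has expectation zero.

Changing one value of $\chi$ changes each of these $Sq+2$ quantities by at most $S$. By the bounded differences inequality [13], applied to real and imaginary parts, each deviates from its expectation by more than $q^{2/3}$ with probability at most $4\exp(-q^{1/3}/S^2)$. Hence there is a $\chi$ for which none does. It satisfies (i) and (ii).

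Let $n_s(b)$ be the left side of (4). Its average over $b$ is $\bar n_s=|A||D_s|/q\ge q\ell^{-8}/2$. Since $q$ is odd, Parseval's identity gives

$$\sum_b(n_s(b)-\bar n_s)^2=\frac1q\sum_{j\ne0}|\widehat A(j)|^2|\widehat D_s(j)|^2\le q^{4/3}|A|\le q^{7/3}.$$

For each $s$, therefore, at most $16\ell^{16}q^{1/3}$ elements $b$ violate the inequality in (4). As $16S\ell^{16}q^{1/3}\le\gamma q$, (iii) follows. □

Fix such a $\chi$. Call the $Q$ elements of $V=\{0,\dots,q-1\}^m$ *sites*, and place $R$ labeled tokens on each site. An *$i$-line* is a set of $q$ sites that agree in all coordinates except the $i$th.

The tokens move in $m$ rounds. In round $i$, a site with $i$th coordinate $b$ splits its tokens into *packets* of sizes $\chi(a+2b)$, $0\le a<q$. It sends the packet with index $a$ to the site of the same $i$-line whose $i$th coordinate is $a$. We call this the packet $(a,b)$ of that line. Every site receives $\sum_b\chi(a+2b)=R$ tokens, so the next round can proceed.

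A pair $(a,b)\in\{0,\dots,q-1\}^2$ is *isolated* if $a,b\ne0$ and $a+2b\in D_1\cup\dots\cup D_S$. A set of pairs is a *matching* if their first entries are distinct and their second entries are distinct.

**Lemma 2.4.** *The splittings can be chosen so that the following holds for every set $N$ of tokens, where $\rho=|N|/(QR)$. On every line one can select a matching of at most $(1-2\gamma)q$ isolated pairs, such that the corresponding packets avoid $N$ and the sum of their sizes, over all lines, is at least*

$$mQ\,(\lambda\varphi(\rho)-4\lambda-1).$$

*Proof.* In each round let the sites split their tokens uniformly at random and independently. Fix $N$. Let $\rho_{i,u}$ be the proportion of the tokens at site $u$, just before round $i$, that belong to $N$, and put $s_{i,u}=s(\lambda,\rho_{i,u})$. By (3), $s_{i,u}\le \lambda/\gamma\le S$.

We expose round $i$ one line at a time. On each $i$-line we start with the empty matching and perform $\lfloor(1-2\gamma)q\rfloor$ *trials*, as follows.

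Let $A$ be the set of nonzero values not yet used as first entries in the matching. Then $|A|\ge2\gamma q$, and at least $2\gamma q$ nonzero values $b$ have not yet been tried on this line. By Lemma 2.3, one of these values satisfies (4). We try the smallest such $b$. Let $u$ be the corresponding site and let $s=s_{i,u}$. If $s=0$, the trial succeeds and adds nothing. Otherwise, take the first

$$d=\lceil q\ell^{-8}/4\rceil$$

elements $a\in A$ with $a+2b\in D_s$, and expose the splitting at $u$. The trial succeeds if one of these $d$ packets avoids $N$, and we then add the first such pair $(a,b)$ to the matching. After all trials of the round we expose its remaining splittings.

The site and the $d$ packets of a trial are specified before the splitting at that site is exposed. This splitting can be generated by listing the tokens in random order and filling those packets first. As $dS\le\gamma R$, Lemma 2.2 applies to them one after another. Given the past, a trial therefore fails with probability at most

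$$(1-e^{-\lambda})^d\le\exp(-d\ell^{11}/m)\le\exp(-q\ell^3/(4m)).$$

The number of trials is fixed and at most $mQ$. So the probability of $\gamma mQ$ or more failures is at most $2^{mQ}\exp(-Qq\ell/4)$. There are $2^{QR}$ sets $N$, and $m,R\le q$. Consequently some outcome has fewer than $\gamma mQ$ failures for every $N$. Fix it.

For each $i$, the average of $\rho_{i,u}$ over $u$ is $\rho$. Convexity and (3) give

$$\sum_{i,u}s_{i,u}\ge mQ(\lambda\varphi(\rho)-1).$$

A successful trial at $(i,u)$ contributes $s_{i,u}$ to the total size of the selected packets. At most $3\gamma mQ$ pairs $(i,u)$ are not tried, and at most $\gamma mQ$ are tried and fail. Each of them loses at most $\lambda/\gamma$, and the lemma follows. □

From now on the splittings are those of Lemma 2.4. For $\mathbf a,\mathbf b\in V$, the *route* $(\mathbf a,\mathbf b)$ is the walk from the origin $\mathbf b$ to the destination $\mathbf a$ that replaces $b_i$ by $a_i$ in round $i$. In that round it uses the line

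$$(a_1,\dots,a_{i-1},\,*\,,b_{i+1},\dots,b_m).$$

Every token follows a route.

Call a pair $(a,b)$ *blank* if $\chi(a+2b+j)=0$ for $0\le j\le4$. A route is *clean* if, for every $i$, either $(a_i,b_i)$ is blank or $(a_i+1,b_i+1)$ is an isolated pair. For each $i$ of the second kind, take the packet $(a_i+1,b_i+1)$ of the line used in round $i$. The union of these packets is the *load* of the route. The union is disjoint, because the destination of a token in the $i$th packet first differs from $\mathbf a$ in coordinate $i$.

**Lemma 2.5.** *For every set $N$ of $\rho QR$ tokens there are $Q$ clean routes, with distinct origins and distinct destinations, whose loads avoid $N$ and have average size at least $m(\lambda\varphi(\rho)-4\lambda-1)$.*

*Proof.* On each line take the matching of Lemma 2.4 and replace each pair $(a,b)$ by $(a-1,b-1)$. This is again a matching, and it leaves some number $r\ge2\gamma q$ of values unused on each side. By Lemma 2.3(ii), a given first entry, or a given second entry, occurs in at most $\gamma q\le r/2$ pairs that are not blank. The blank pairs thus form a bipartite graph on the unused values with minimum degree at least $r/2$. By Hall's theorem it has a perfect matching.

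We now have a perfect matching on every line, and so a permutation of $V$ for every round. Following these permutations from each site gives $Q$ clean routes. Every packet selected in Lemma 2.4 is counted in the load of exactly one of them, and no other packet is counted. □

To pass to the plane, set

$$\xi(\mathbf a)=\sum_{i=1}^m a_iL^{m-i},\qquad \eta(\mathbf b)=\sum_{i=1}^m b_iL^{i-1}.$$

Both maps are injective, with integer values in $[0,L^m/10)$. A point is *near* the route $(\mathbf a,\mathbf b)$ if it differs from $(\xi(\mathbf a),\eta(\mathbf b))$ by at most $1/20$ in each coordinate. Represent the tokens by distinct points, each near its own route and with neither coordinate an integer. Let $X_0$ be the resulting set of $QR$ points.

**Lemma 2.6.** *If $v$ is near a clean route, then $X_0\cap(P_m+v)$ is the load of that route.*

*Proof.* Let the route be $(\mathbf a,\mathbf b)$, and let $p\in X_0$ be a token with route $(\mathbf a',\mathbf b')$. Write $p-v=(x,y)$, $e_j=a'_j-a_j$, and $f_j=b'_j-b_j$. Fix $i$ and consider the integers

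$$E=\sum_{j\le i}e_jL^{i-j},\qquad F=\sum_{j\ge i}f_jL^{j-i}.$$

Since $(q-1)/(L-1)<1/10$, we have

$$|x/L^{m-i}-E|\le1/5,\qquad |y/L^{i-1}-F|\le1/5.\tag{5}$$

If $p$ lies in the $i$th packet of the load, then $E=F=1$, and (5) shows that $p-v\in T_i$.

Conversely, let $p-v\in T_i$. By (5), $E,F\ge0$ and $E+F\le2$. If $e_j\ne0$ for some $j<i$, then $|E|\ge0.9L>2$, which is impossible. Similarly, $f_j=0$ for all $j>i$. So the token and the route use the same line in round $i$, and the token belongs to the packet $(a_i+E,b_i+F)$ of that line. Hence

$$\chi(a_i+2b_i+E+2F)\ne0,\qquad 0\le E+2F\le4.$$

It follows that $(a_i,b_i)$ is not blank, so $(a_i+1,b_i+1)$ is isolated. The definition of $D_s$ now forces $E+2F=3$. Together with $E+F\le2$, this gives $E=F=1$, so $p$ belongs to the load. □

Put $w=R/(m\lambda)$. By Lemma 2.3(i), $\ell^4\le w\le\ell^5$. We state the last step in a form that also serves the next section.

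**Lemma 2.7.** *Let $P$ be a polygon, let $\Lambda\ge1$, and let $X$ be a set of $n\le Q(w\Lambda+2)$ points. Suppose that every subset of $X$ with at most $t=Qw\Lambda/\ell$ elements is avoided by a translate of $P$ containing more than $(\ell-7)\Lambda$ points of $X$. Then, for every $0<\varepsilon\le q^{-m-1}$, there is a finite set all of whose ε-nets with respect to the translates of $P$ have at least $(1-9/\ell)\Lambda/\varepsilon$ elements.*

*Proof.* Take $H=\lfloor(\ell-7)\Lambda/(\varepsilon n)\rfloor$ translated copies of $X$, so far apart that no translate of $P$ meets two of them. Since $\varepsilon Hn\le(\ell-7)\Lambda$, an ε-net for their union has more than $t$ points in each copy. We have $t/n\ge(1-1/\ell)/\ell$. Also $\varepsilon Qw\le1$, so $t\le\Lambda/(\varepsilon\ell)$. Therefore

$$Ht\ge\frac{(\ell-7)\Lambda}{\varepsilon}\cdot\frac tn-t\ge\Bigl(1-\frac9\ell\Bigr)\frac\Lambda\varepsilon.\qquad□$$

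*Proof of Theorem 2.1.* Let $\Lambda=m\lambda$, so that $|X_0|=Qw\Lambda$. If $N\subset X_0$ and $|N|\le|X_0|/\ell$, then Lemmas 2.5 and 2.6 give a translate of $P_m$ that avoids $N$ and contains at least

$$m(\lambda\varphi(1/\ell)-4\lambda-1)>(\ell-7)\Lambda$$

points of $X_0$. Now apply Lemma 2.7. □

## 3. A Lower Bound for General Polygons

When ε is not very small, Theorem 2.1 can use only a few of the $k$ available vertices. We spend the others on two combs, one responding to small horizontal displacements and one to small vertical displacements.

**Theorem 3.1.** *For every sufficiently large $m$ and every real $\kappa\ge1$ there is a polygon $P$ with at most $m+40\ell^9\kappa^3e^\kappa$ vertices and the following property. For every $0<\varepsilon\le q^{-m-1}$ there is a finite planar set all of whose ε-nets with respect to the translates of $P$ have at least $(1-9/\ell)(m\lambda+2\kappa)/\varepsilon$ elements.*

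*Proof.* Let $z=\lceil w\kappa\rceil$. We first find sets $G_0,\dots,G_{K-1}\subset\{1,\dots,z\}$ such that

(i) every $A\subset\{1,\dots,z\}$ is disjoint from some $G_g$ of size $s(\kappa,|A|/z)$;

(ii) $\sum_g|G_g|\le4\ell^9\kappa^3e^\kappa$.

Take the empty set and, for each integer $1\le s\le\kappa/\gamma$, take $\lceil ze^\kappa\rceil$ independent random $s$-element sets. Since $\kappa/\gamma\le\gamma z$, Lemma 2.2 shows that (i) fails for a given $A$ with probability at most $(1-e^{-\kappa})^{ze^\kappa}\le e^{-z}$. There are only $2^z$ sets $A$, so some choice satisfies (i). The total size is at most $(\kappa/\gamma)^2\cdot2ze^\kappa$, and $z\le2\ell^5\kappa$, which gives (ii).

Put $W=L^m$ and $h=1/(20zK)$. The first comb consists of the handle $[0.4,0.6]\times[-W,0]$ and, for every $g$ and every $j\in G_g$, the tooth

$$\bigl\{(x,y):\ |x-\tfrac12-(j+gz)h|\le h/3,\ \ -3W\le y\le-W\bigr\}.$$

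The teeth are pairwise disjoint and hang from the bottom of the handle, which hangs from the horizontal side of $P_m$. The second comb is the mirror image of the first in the line $x=y$. The union $P$ of $P_m$ and the two combs is a polygon with at most

$$m+10+8\sum_g|G_g|\le m+40\ell^9\kappa^3e^\kappa$$

vertices.

For $\mathbf a,\mathbf b\in V$ define the clusters

$$X_1(\mathbf a)=\{(\xi(\mathbf a)+\tfrac12+jh,\,-2W):1\le j\le z\},$$

$$X_2(\mathbf b)=\{(-2W,\,\eta(\mathbf b)+\tfrac12+jh):1\le j\le z\}.$$

Let $X_1$ and $X_2$ be their respective unions, and let $X=X_0\cup X_1\cup X_2$. With $\Lambda=m\lambda+2\kappa$ we have $|X|=Q(R+2z)\le Q(w\Lambda+2)$.

Consider a clean route $(\mathbf a,\mathbf b)$, two indices $0\le g,g'<K$, and the vector

$$v=(\xi(\mathbf a)-gzh,\ \eta(\mathbf b)-g'zh),$$

which is near the route. We claim that $X\cap(P+v)$ consists of the load of the route, the points of $X_1(\mathbf a)$ indexed by $G_g$, and the points of $X_2(\mathbf b)$ indexed by $G_{g'}$.

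If $p\in X_0$, both coordinates of $p-v$ are within $1/10$ of integers. So $p-v$ lies in neither comb, and Lemma 2.6 applies. If $p$ is the $j$th point of $X_1(\mathbf a')$, the second coordinate of $p-v$ is strictly between $-3W$ and $-W$. At that height $P$ consists only of the teeth of the first comb. The first coordinate of $p-v$ is

$$\xi(\mathbf a')-\xi(\mathbf a)+\tfrac12+(j+gz)h,$$

so $p-v$ lies in a tooth exactly when $\mathbf a'=\mathbf a$ and $j\in G_g$. The case $p\in X_2$ is symmetric, and the claim follows.

Now let $N\subset X$ with $|N|\le Qw\Lambda/\ell$, and write $\rho_i=|N\cap X_i|/|X_i|$. Since $|X_0|=Qwm\lambda$ and $|X_1|=|X_2|\ge Qw\kappa$,

$$m\lambda\rho_0+\kappa\rho_1+\kappa\rho_2\le|N|/(Qw)\le\Lambda/\ell.\tag{6}$$

Apply Lemma 2.5 to $N\cap X_0$. For each of the $Q$ routes $(\mathbf a,\mathbf b)$ obtained, choose $g$ and $g'$ by applying (i) to $N\cap X_1(\mathbf a)$ and $N\cap X_2(\mathbf b)$. This yields $Q$ translates of $P$ avoiding $N$.

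Every site is the origin of one route and the destination of one route, so every cluster is used exactly once. By (3), (6), and the convexity and monotonicity of $\varphi$, the average number of points of $X$ in these translates is at least

$$m\lambda\varphi(\rho_0)+\kappa\varphi(\rho_1)+\kappa\varphi(\rho_2)-4m\lambda-m-2\ \ge\ \Lambda(\varphi(1/\ell)-5)\ >\ (\ell-7)\Lambda.$$

Lemma 2.7 completes the proof. □

## 4. Matching Upper Bounds

There is one upper bound for each term of the minimum in (2). All implied constants in this section are absolute.

**Theorem 4.1.** *For all $k\ge3$ and $0<\varepsilon<1$,*

$$g_k(\varepsilon)\le(k/\varepsilon)\,(\log k+3\log\log k+O(1)).$$

*Proof.* Let $|X|=n$, and put $s=\varepsilon n/k$, $\mu=\log k+3\log\log k$, and $\theta=\mu/s$. If $\theta\ge1$, then $X$ itself is a small enough net, so assume $s>\mu>1$. Triangulate the polygon. It suffices to hit every translate of each of the fewer than $k$ triangles that contains more than $s$ points. We use one random sample for all the triangles and then correct it for each triangle separately.

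Fix a triangle $T$. Order $X$ along the three outer normals of $T$, breaking ties arbitrarily, and append a largest element $\infty$ to each of the resulting orders $<_1,<_2,<_3$. A *corner* is a triple $\sigma=(x_1,x_2,x_3)\in(X\cup\{\infty\})^3$. Its *content* is

$$C(\sigma)=\{x\in X:\ x<_ix_i\text{ for }i=1,2,3\}.$$

The intersection of $X$ with any translate of $T$ is the content of a corner. For $Y\subset X$, let $\mathcal M(Y)$ be the set of coordinatewise maximal corners among those whose content avoids $Y$.

Call $\sigma$ *proper* if each finite entry $x_j$ satisfies $x_j<_ix_i$ for both $i\ne j$. The finite entries of a proper corner are distinct and lie outside its content. Advancing one entry at a time shows that $\sigma\in\mathcal M(Y)$ if and only if $\sigma$ is proper, its finite entries belong to $Y$, and its content avoids $Y$.

We have $|\mathcal M(Y)|\le2|Y|+1$. To see this, insert the points of $Y$ in the order $<_3$, and maintain the maximal empty pairs $(x_1,x_2)$, defined in the same way for the first two orders. Initially there is one such pair. A new pair has the inserted point as an entry, so an insertion creates at most two. If $(x_1,x_2,x_3)\in\mathcal M(Y)$, then $(x_1,x_2)$ is present just before $x_3$ is inserted, or at the end if $x_3=\infty$. Moreover, this pair determines $x_3$.

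Let $1\le j\le2n$, and let $n_\nu(j)$ count the proper corners with $\nu$ finite entries and content of size at most $j$. As in [5], sample each point independently with probability $1/(2j)$. Each of these corners is then maximal empty with probability at least $(2j)^{-\nu}/2$. Hence

$$n_\nu(j)\le2(2j)^\nu(n/j+1)=O(nj^{\nu-1}).\tag{7}$$

Now form $Y$ by sampling each point independently with probability $\theta$. For every integer $i\ge1$ and every $\sigma\in\mathcal M(Y)$ with $is<|C(\sigma)|\le(i+1)s$, add a $1/(i+1)$-net for $C(\sigma)$ with respect to the translates of $T$. By [7], $O(i^2)$ points suffice for this net. If a translate of $T$ contains more than $s$ points and avoids $Y$, then these points lie in one of the contents just considered, so the translate is hit.

Only indices with $is<n$ occur. By (7), the expected number of points added for $T$ is

$$O\Bigl(\sum_{i\ge1}\sum_{\nu=0}^3i^2\,n\,((i+1)s)^{\nu-1}\,\theta^\nu e^{-\mu i}\Bigr)=O\Bigl(\frac ns\,\mu^3e^{-\mu}\Bigr)=O(1/\varepsilon).$$

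The common sample $Y$ has expected size $\mu k/\varepsilon$, and the corrections for all triangles add $O(k/\varepsilon)$. □

**Theorem 4.2.** *For all $k\ge3$ and $0<\varepsilon<1$, with $M=\log(k^2/\varepsilon)$,*

$$g_k(\varepsilon)\le(1/\varepsilon)(M+2\log M+O(1)).$$

*Proof.* We need the cutting lemma [3]; see also [11, Chapter 4].

**Theorem** (Chazelle–Friedman). *For any $\nu$ lines and any $r\ge1$, the plane can be subdivided into $O(r^2)$ possibly unbounded triangles, the interior of each meeting at most $\nu/r$ of the lines.*

Let $|X|=n$. The translates of $P$ cut out finitely many subsets of $X$. After moving the sides of $P$ slightly outward, each of these subsets is cut out by a translate with no point of $X$ on its boundary. The subsets then survive small perturbations of $X$ and of the translation vectors. So we may assume that no line contains sides of two different polygons $p-P$, $p\in X$. We may also restrict attention to translation vectors lying in the interiors of the cells of any given finite subdivision.

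Apply the cutting lemma, with $r=kM/\varepsilon$, to the at most $kn$ lines containing the sides of the polygons $p-P$. For a cell $\Delta$, let $F_\Delta$ be the set of those $p\in X$ for which $p-P$ contains the interior of $\Delta$. Recall that $p\in P+v$ means $v\in p-P$. Hence, for $v$ interior to $\Delta$, the translate $P+v$ contains $F_\Delta$ and at most $\varepsilon n/M$ further points of $X$. It is therefore enough to hit the sets $F_\Delta$ with more than $\varepsilon'n$ elements, where $\varepsilon'=(1-1/M)\varepsilon$.

Draw $\lceil(M+2\log M)/\varepsilon'\rceil$ independent random points of $X$. As $M>2$, this number is $(M+2\log M+O(1))/\varepsilon$. The expected number of the large sets $F_\Delta$ that are missed is $O(r^2e^{-M}M^{-2})=O(1/\varepsilon)$. Adding one point from each of them gives the required net. □

**Theorem 4.3.** *Formula* (1) *holds as $k\to\infty$, and formula* (2) *holds as $\min(k,1/\varepsilon)\to\infty$.*

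*Proof.* The upper bounds follow from Theorems 4.1 and 4.2. Theorem 2.1, with $m=k-2$, gives

$$c_k\ge(1-9/\ell)m\lambda=k\log k-O(k\log\log k),$$

which proves (1).

For the lower bound in (2), let $\kappa=\log k-13\log\log k$. Write $q(m)$ for $q$, and let $m$ be the largest integer satisfying both

$$m\le k-\frac{50k}{\log k}\qquad\text{and}\qquad q(m)^{m+1}\le\frac1\varepsilon .$$

Then $m\to\infty$. The polygon of Theorem 3.1 has at most $m+(40+o(1))k/\log k\le k$ vertices, so

$$\varepsilon g_k(\varepsilon)\ge(1-o(1))(m\log m+2\log k).$$

If $m+1$ violates the first condition, then $m\sim k$, and the right side is $(1-o(1))k\log k$. If it violates the second, then

$$\log(1/\varepsilon)<(m+2)\log q(m+1)\sim m\log m,$$

and the right side is at least $(1-o(1))\log(k^2/\varepsilon)$. □

## 5. ε-Nets for the Translates of an Unbounded Region

The pseudo-triangles of Section 2 can be merged into one shape. This shows that the Proposition does not extend to all differences of two convex regions.

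**Theorem 5.1.** *There is a convex set $C$ such that the unbounded region $P_\infty=[0,\infty)^2\setminus C$ has the following property. Its translates have finite VC-dimension, and for every small ε there is a finite set all of whose ε-nets with respect to these translates have at least $(1-o(1))(1/\varepsilon)\log(1/\varepsilon)$ elements, where $o(1)\to0$ as $\varepsilon\to0$.*

*Proof.* For each large $m$, let $Z_m$ be the finite set of differences $p-(\xi(\mathbf a),\eta(\mathbf b))$ with $p\in X_0$ and $\mathbf a,\mathbf b\in V$. The coordinates of the points of $X_0$ are not integers, so $Z_m$ misses both axes.

Choose maps $A_m(x,y)=(\alpha_mx,\beta_my)$ recursively, with $\alpha_m$ so large and $\beta_m>0$ so small that, for all earlier $m'$,

(i) the width of $A_{m'}P_{m'}$ is less than $|x|$ for every $(x,y)\in A_mZ_m$;

(ii) the height of $A_mP_m$ is less than $|y|$ for every $(x,y)\in A_{m'}Z_{m'}$.

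Let $P_\infty=\bigcup_mA_mP_m$. Its complement in the quadrant is an intersection of half-planes, and hence a convex set $C$. The VC-dimension is finite by the argument in the Example.

By (i) and (ii), $P_\infty\cap A_mZ_m=A_m(P_m\cap Z_m)$. So the translates of $P_\infty$ by the vectors $A_m(\xi(\mathbf a),\eta(\mathbf b))$ cut the loads of all clean routes out of $A_mX_0$.

In Lemma 2.7, boundedness was used only to ensure that the translates chosen for one copy of the point set miss the other copies. Since $P_\infty$ lies in the positive quadrant, this is achieved by shifting the copies far apart in the direction $(1,-1)$. Thus the conclusion of Theorem 2.1 holds with $P_\infty$ in place of $P_m$, for every large $m$. For the largest $m$ with $q(m)^{m+1}\le1/\varepsilon$ we have $m\lambda\sim\log(1/\varepsilon)$, and the theorem follows. □
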